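# A Cube-Root Law for Data-Driven Safety Verification of Lipschitz Systems with Non-Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator calls are needed to certify that an unknown stochastic system on $[0,1]^n$ is safe for $T$ steps from every initial state, when the only trusted information is a Wasserstein–Lipschitz bound on its transition law. Validating a barrier certificate on the whole state set takes at least order $T^{n+1}$ samples. We show that, for fixed $n\ge2$, certifying safety itself takes $T^{(n+1)/3}$ samples up to logarithmic factors. This holds for every system that is safe with a fixed margin and has a smooth transition density vanishing at the boundary, provided that the initial set has an interior point and the given Lipschitz bound exceeds the true one by more than one. The upper bound combines a scenario program, which validates the barrier inequality only on average, with a collision test on the sampled successors. Its soundness needs no assumption on the noise. The lower bound holds for all adaptive methods. The stated rate allows a barrier template chosen for the system; one template serves all uniformly $C^\infty$ systems at an arbitrarily small loss in the exponent.

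## 1. Introduction

A barrier certificate bounds the probability that a stochastic system reaches an unsafe set, by means of an inequality on the expected one-step increase of a function (Kushner, 1967; Prajna et al., 2007). Salamati et al. (2021, 2024) proposed to establish this inequality when neither the dynamics nor the noise distribution is known. They sample states, simulate many successors of each, and solve a scenario program. A Lipschitz bound then extends the sampled constraints to all states, following Mohajerin Esfahani et al. (2015). A tolerance $\epsilon$ requires order $\epsilon^{-n}$ states in dimension $n$, and a horizon $T$ requires $\epsilon$ of order $1/T$. Such a covering of the state set is the recognized bottleneck of Lipschitz-based verification; see the survey by Samari et al. (2026).

Other works avoid the covering by solving a different problem. Mathiesen et al. (2023) and Wu et al. (2026) take the dynamics as known and sample only the noise. Rickard et al. (2025) give guarantees for a random initial state. None of these results tells us whether the covering is necessary for a black-box system and a worst-case initial state.

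We show that it is not necessary for systems with non-degenerate noise, and we determine what replaces it. Put
$$a_n:=\max\{1,(n+1)/3\}.$$
In the following statements, methods must be sound for all systems with a given Wasserstein–Lipschitz constant $L$, and all parameters other than $T$ are fixed.

1. An explicit sound algorithm uses $T^{a_n}(\log T)^{O(1)}$ samples. It certifies every system with $L^2$-bounded transition densities that has a polynomial barrier certificate of fixed degree and margin (Corollary 5.5).
2. Consider any system with a smooth transition density vanishing at the boundary, and with Lipschitz constant below $L-1$. If the initial set has an interior point, no sound method certifies this system with fewer than order $T^{a_n}$ samples. If the system is safe with a margin, this bound is attained up to logarithms with a suitable template (Theorems 6.2 and 6.3).
3. For risk level at most $1/4$ and confidence at least $0.9$, any method that returns a valid barrier certificate needs order $T^{n+1}$ samples. This holds on every system with a bounded density and Lipschitz constant below $L$ (Theorem 6.4).

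Here is the intuition behind the exponent. With $N$ samples, one can check that the violation of the barrier inequality has integral about $1/N$. By the birthday effect, one can also check that successors spread over $N^2$ cells. A violation of height $h$ that affects every step must then occur in about $N^2$ cells, and each occurrence contributes $h^{n+1}$ to the integral. Hence $N^2h^{n+1}\lesssim 1/N$, and $h=1/T$ gives $N^3\approx T^{n+1}$. The difficulty is that both checks hold only on average, so a trajectory might stay among the exceptional states. Theorem 5.3 rules this out.

Several tools are borrowed. Collision tests are due to Goldreich and Ron (2000) and were applied to the mixing of finite Markov chains by Batu et al. (2013). Our dyadic sampling plan is Levin's work-investment strategy (see Goldreich, 2017). Lemma 5.1 is a form of the change-of-aperture inequality of Fefferman and Stein (1972). The lower bound reveals a random structure gradually, as in Goldreich and Ron (2002).

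## 2. System Definition and Problem Statement

### 2.1 Notations and Preliminaries

The state set is $X=[0,1]^n$, with the maximum norm $\|\cdot\|$ and closed balls $\mathbb B(x,r)$. Thus $X$ has volume and diameter one. We write $\|\cdot\|_2$ for the norm of $L^2(X)$, $v_+=\max\{v,0\}$ and $\mu(h)=\int h\,d\mu$. The Wasserstein distance $W(\mu,\mu')$ is the supremum of $|\mu(h)-\mu'(h)|$ over $1$-Lipschitz functions $h$. An $\epsilon$-net of a class of functions is a subset that approximates each member within $\epsilon$ in the uniform norm.

### 2.2 System Definition

**Definition 2.1.** A system $x(t+1)=f(x(t),w(t))$ on $X$, with $f$ measurable and $w(t)$ i.i.d., is identified with its kernel $Q$. Here $Q(x)$ is the law of $f(x,w)$, and $Qh(x)=\mathbb E\,h(f(x,w))$. We write $Q\in\mathcal L(L)$ if
$$W(Q(x),Q(x'))\le L\|x-x'\|\qquad\text{for all }x,x'\in X.$$

Equivalently, $Qh$ is $L\Lambda$-Lipschitz whenever $h$ is $\Lambda$-Lipschitz. This is the Lipschitz assumption of Salamati et al. (2021) on the expectation constraint, imposed for all Lipschitz candidates at once. It holds if $\mathbb E\|f(x,w)-f(x',w)\|\le L\|x-x'\|$. The noise may be discrete or absent.

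**Definition 2.2.** For an integer $\ell\ge2$, the class $\mathcal P(\ell,D,L_0)$ consists of the kernels $P\in\mathcal L(L_0)$ having a density $p(x,y)$ with the following property: extended by zero to $y\in\mathbb R^n$, it has continuous partial derivatives of orders $0,\dots,\ell$, all bounded by $D$.

An example is $f(x,w)=f_a(x)+w$ with values in $X$, where $f_a$ and the density of $w$ are smooth.

### 2.3 Problem Statement

Fix nonempty closed sets $X_{in},X_u\subseteq X$, a horizon $T\ge2$, and numbers $\rho\in(0,1)$, $\beta\in(0,1/3]$ and $L\ge1$. The *risk* of $Q$ is
$$R_T(Q)=\sup_{x(0)\in X_{in}}\mathbb P\big(x(t)\in X_u\text{ for some }t\le T\big).$$
We write $R_T^\zeta(Q)$ for the risk when $X_u$ is replaced by its $\zeta$-neighborhood.

**Definition 2.3.** A *verifier with budget $S$* makes at most $S$ queries, possibly adaptive and randomized. A query is a state $x$, and the answer is a fresh sample of $Q(x)$. The verifier then outputs "safe" or "inconclusive".

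- It is *sound* if it outputs "safe" with probability at most $\beta$ on every $Q\in\mathcal L(L)$ with $R_T(Q)>\rho$.
- It *certifies* $P$ if it outputs "safe" on $P$ with probability at least $1-\beta$.

> **Problem 2.4.** Determine the least budget $S_T^*(P)$ of a sound verifier that certifies a given system $P$, and approach this budget without knowing $P$.

Soundness is required on all of $\mathcal L(L)$. A verifier may benefit from non-degenerate noise, but it may not take such noise for granted.

## 3. Barrier Certificates

**Definition 3.1.** A *barrier certificate* (BC) for $Q$ consists of measurable functions $B_0,\dots,B_T:X\to[0,1]$ and constants $\gamma,c\ge0$, $\lambda\in(0,1]$ such that
$$B_0\le\gamma\ \text{ on }X_{in},\qquad B_t\ge\lambda\ \text{ on }X_u\quad(t\le T),\tag{3.1}$$
$$QB_{t+1}\le B_t+c\ \text{ on }X\quad(t<T).\tag{3.2}$$
Put $\Delta_t(x,y)=B_{t+1}(y)-B_t(x)$. The BC is *$\theta$-strict* if $\mathbb E_{y\sim Q(x)}[\Delta_t+3\theta\Delta_t^2]\le c$ for all $x$ and $t<T$.

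After rescaling, the certificates of Salamati et al. (2021) are the time-independent case. We need the classical risk bound in a form that allows (3.2) to fail.

**Lemma 3.2.** Assume (3.1), and put $g_t=(QB_{t+1}-B_t-c)_+$. Then
$$\lambda R_T(Q)\le\gamma+cT+\sum_{t<T}\sup_X Q^tg_t .$$

*Proof.* Stop the process $B_t(x(t))$ on entering $X_u$. It starts at or below $\gamma$, and its expected increment at time $t$ is at most $c+Q^tg_t(x(0))$. Its value at time $T$ is nonnegative, and is at least $\lambda$ if $X_u$ has been reached. ∎

Strictness costs only a small factor in the bound.

**Lemma 3.3.** Let $0<\theta\le1/12$ and $\psi(v)=v+12\theta v(1-v)$. If $(B_t;\gamma,\lambda,c)$ is a BC, then $(\psi\circ B_t;(1+12\theta)\gamma,\lambda,(1+12\theta)c)$ is a $\theta$-strict BC.

*Proof.* On $[0,1]$ we have $0\le\psi'\le1+12\theta\le2$ and $v\le\psi(v)\le\min\{1,(1+12\theta)v\}$. This gives (3.1). The new increment is $\tilde\Delta=\psi'(B_t(x))\Delta_t-12\theta\Delta_t^2$, and $\tilde\Delta^2\le4\Delta_t^2$. Hence $\tilde\Delta+3\theta\tilde\Delta^2\le\psi'(B_t(x))\Delta_t$. Take expectations. ∎

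Smooth systems have certificates whose regularity does not depend on $T$. For $\zeta>0$, let $\phi(x)=(1-\operatorname{dist}(x,X_u)/\zeta)_+$. Let $\mathcal V$ be the class of functions $\phi+(1-\phi)U$, where $U:X\to[0,1]$ is $C^\ell$ with derivatives up to order $\ell$ bounded by $D$. These functions are $(1/\zeta+nD)$-Lipschitz.

**Lemma 3.4.** Every $P\in\mathcal P(\ell,D,L_0)$ has a BC $(V_t;R_T^\zeta(P),1,0)$ with all $V_t\in\mathcal V$.

*Proof.* Put $V_T=\phi$ and $V_t=\phi+(1-\phi)PV_{t+1}$. Differentiation under the integral shows that $V_t\in\mathcal V$. Also $V_t=1$ on $X_u$ and $V_t\ge PV_{t+1}$. Finally, $V_0(x(0))=1-\mathbb E\prod_{t\le T}(1-\phi(x(t)))$, which is at most $R_T^\zeta(P)$ on $X_{in}$. ∎

## 4. Data-Driven Safety Problem

The user chooses $\theta\in(0,1/12]$, a guess $\kappa\ge1$ for the $L^2$ norm of the transition densities, and $N=2^J$ with $J\ge2$. The user also chooses a *template* $\mathcal B$ of $\Lambda$-Lipschitz functions $X\to[0,1]$, with $\Lambda\ge1$. Let $\mathcal N$ be the size of a $1/(3N)$-net of $\mathcal B$, and put
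$$k=\lceil\log_2J\rceil,\qquad s=\lceil2\ln(4JN\mathcal N^2/\beta)\rceil,\qquad \hat s=\lceil8\ln(2sNT/\beta)\rceil .$$

**Data.** Define a probability measure by
$$\nu(h)=\frac1k\sum_{i<k}\int_XQ^ih\,dx .$$
To sample it, draw a uniform state and simulate $i$ steps, with $i$ uniform in $\{0,\dots,k-1\}$. At each level $j=1,\dots,J$, draw $sN/2^j$ independent states from $\nu$, and $\hat N_j=\hat s2^j$ independent successors of each. There are at most $sN$ sampled states, and the number of queries is at most
$$2Js\hat sN.\tag{4.1}$$

**Collision test.** At level $j$, divide $X$ into $\lfloor4^{j/n}\rfloor^n$ equal cubes. Split the successors of each state into $\hat s$ batches of size $2^j$. A batch is *quiet* if at most $2^{n+1}\kappa^2$ of its unordered pairs share a cube. A state passes if at least half of its batches are quiet. The test passes if every sampled state passes.

**Scenario program (SCP).** Minimize $\mathcal K=\gamma+cT-\rho\lambda$ over $B_0,\dots,B_T\in\mathcal B$ and $\gamma,\lambda,c\in[0,1]$, subject to (3.1) and
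$$\frac1{\hat N_j}\sum_{i=1}^{\hat N_j}\big[\Delta_t(x,y_i)+\theta\Delta_t(x,y_i)^2\big]\le c+\tau_j,\qquad \tau_j:=\frac1{\theta2^j}.\tag{4.2}$$
Constraint (4.2) is imposed for every $t<T$, every level $j$, and every state $x$ of that level with successors $y_i$. The program is convex if $\mathcal B$ is convex.

To describe what the collision test establishes, put $K^2=2^{n+16}\kappa^2$ and
$$\chi(x)=\inf\{W(Q(x),\mu):\ \mu\text{ is a probability measure with a density of }L^2\text{ norm at most }K\}.$$
This function takes values in $[0,1]$, and it is $L$-Lipschitz for $Q\in\mathcal L(L)$. Put also
$$\delta=\frac{12J}{\theta N},\qquad \xi=10J\,N^{-\min\{1,2/n\}}.$$

**Theorem 4.1.** Let $Q\in\mathcal L(L)$.

(a) With probability at least $1-\beta$, both of the following hold. If the collision test passes, then $\nu(\chi)\le\xi$. Every feasible point of the SCP satisfies $\nu(g_t)\le\delta$ for all $t<T$.

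(b) Suppose that every $Q(x)$ has a density of $L^2$ norm at most $\kappa$, and fix a $\theta$-strict BC for $Q$. With probability at least $1-\beta$, the collision test passes and this BC satisfies (4.2).

*Proof. Step 1: collisions at one state.* Fix a state $x$ and a level $j$, and put $m=2^j$. The number of cubes lies between $m^2/2^n$ and $m^2$, and their side is at most $\xi_j:=2\cdot4^{-j/n}$. Let $\pi_i$ be their probabilities under $Q(x)$, and let $Y$ count the colliding pairs in a batch. Then
$$\mathbb EY=\binom m2\sum_i\pi_i^2\ge\frac{m^2}4\sum_i\pi_i^2,\qquad \operatorname{Var}Y\le\mathbb EY+m^3\sum_i\pi_i^3\le\mathbb EY+8(\mathbb EY)^{3/2}.$$

Under the hypothesis of (b), Cauchy–Schwarz gives $\mathbb EY\le2^{n-1}\kappa^2$. So a batch is quiet with probability at least $3/4$. By Hoeffding's inequality, $x$ fails with probability at most $e^{-\hat s/8}$.

Suppose instead that $\chi(x)>\xi_j$. The histogram of $Q(x)$ on the cubes is within distance $\xi_j$ of $Q(x)$, so its $L^2$ norm exceeds $K$. Thus $m^2\sum_i\pi_i^2>K^2$, and $\mathbb EY>2^{n+14}\kappa^2$. By Chebyshev's inequality, a batch is quiet with probability at most $36/\sqrt{\mathbb EY}\le1/4$. By Markov's inequality, $x$ passes with probability at most $1/2$.

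*Step 2: one barrier constraint.* Fix two functions with values in $[0,1]$, and let $\Delta\in[-1,1]$ be their increment at $x$. Let $\bar Z$ be the corresponding left side of (4.2). For $|v|\le1/2$,
$$e^{-v-v^2}\le1-v,\qquad e^{v+v^2}\le1+v+3v^2 .$$
Take $v=\theta\Delta$ and note that $\hat N_j\theta\tau_j=\hat s$. The exponential Markov inequality gives
$$\mathbb P(\bar Z\le\mathbb E\Delta-\tau_j)\le e^{-\hat s},\qquad \mathbb P\big(\bar Z\ge\mathbb E[\Delta+3\theta\Delta^2]+\tau_j\big)\le e^{-\hat s}.\tag{4.3}$$
The failure probability in (b) is therefore at most $sN(e^{-\hat s/8}+Te^{-\hat s})\le\beta$. This proves (b).

*Step 3: uniformity over the template.* Suppose that a test rejects each state of a fixed set $A$ with probability at least $1/2$, and that $\nu(A)>2^j/N$. Then all states of level $j$ survive with probability at most $e^{-s/2}$. We apply this observation in two ways:

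- to the collision test, with $A=\{\chi>\xi_j\}$;
- to the test $\bar Z\le c'+2\tau_j$, with $A=\{QB'-B>c'+3\tau_j\}$, for all $B,B'$ in the net and all multiples $c'\in[0,1]$ of $1/(3N)$.

There are at most $4JN\mathcal N^2$ applications. So, with probability at least $1-\beta$, each of these tests that passes at all states of its level has $\nu(A)\le2^j/N$. We work on this event.

Round a feasible triple $(B_t,B_{t+1},c)$ to the net. This changes both $\bar Z-c$ and $\mathbb E\Delta-c$ by at most $5/(3N)\le\tau_j$. The rounded triple therefore passes its test, and so $\nu\{g_t>4\tau_j\}\le2^j/N$ for all $j$.

*Step 4: summation.* If $u\le v_0$ and $v_0\ge\dots\ge v_J\ge0$, then
$$\nu(u)\le v_J+\sum_{j=1}^Jv_{j-1}\,\nu\{u>v_j\}.$$
Taking $v_j=4\tau_j$ gives $\nu(g_t)\le(4+8J)/(\theta N)\le\delta$. If the collision test passes, taking $v_j=\xi_j$ gives
$$\nu(\chi)\le2N^{-2/n}+\frac8N\sum_{j=1}^J2^{j(1-2/n)}\le\xi.\qquad∎$$

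## 5. Safety Guarantee over Unknown Stochastic Systems

Theorem 4.1 bounds averages, whereas Lemma 3.2 needs bounds for every initial state. We connect the two without any mixing or contraction assumption.

**Lemma 5.1.** Let $u:X\to[0,1]$ be $A$-Lipschitz with $A\ge1$, and let $0<\alpha\le A$. Let $u^\alpha(x)=\max_y\{u(y)-\alpha\|x-y\|\}$ be its least $\alpha$-Lipschitz majorant. Then
$$\sup u\le2\Big(A^n\int_X u\Big)^{1/(n+1)},\qquad \|u^\alpha\|_2^2\le4(18A/\alpha)^n\|u\|_2^2 .$$

*Proof.* If $u(y)=h>0$, then $h/2\le u\le3h/2$ on $E=X\cap\mathbb B(y,h/(2A))$. This set has volume at least $(h/(2A))^n$, which gives the first bound.

For the second, fix $x$ with $u^\alpha(x)>0$ and let $y$ attain the maximum. Then $\|x-y\|\le h/\alpha$, so every $z\in E$ satisfies $\|x-z\|\le3h/(2\alpha)\le3u(z)/\alpha$. Therefore
$$u^\alpha(x)^2\le h^2\le4\Big(\frac{2A}h\Big)^n\int_Eu^2\le4(3A)^n\int_{\{u>0\}}u(z)^{2-n}\,\mathbf 1\{\|x-z\|\le3u(z)/\alpha\}\,dz .$$
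Integrate over $x$. The indicator contributes at most $(6u(z)/\alpha)^n$. ∎

The next lemma turns this $L^2$ estimate into one that is linear in the average of $u$.

**Lemma 5.2.** Let $Q\in\mathcal L(L)$, and let $u,A,\alpha$ be as in Lemma 5.1. Suppose that $\nu(u)\le d$, where $d\ge1/N$. With $G=8kK^2(18L^k)^n$,
$$Q^ku\le G(A/\alpha)^nd+\alpha\sum_{i<k}Q^i\chi\qquad\text{on }X.$$

*Proof.* For a nonnegative Lipschitz function $v$, the definition of $\chi$ and Cauchy–Schwarz give
$$Qv\le Qv^\alpha\le K\|v^\alpha\|_2+\alpha\chi.\tag{5.1}$$
Put $H=\frac12G(A/\alpha)^nd$, so that $H\ge1/N$. Starting from $u_0=u$ and $b_0=1$, define
$$b_{i+1}=\sqrt{Hb_i},\qquad u_{i+1}=\min\{Qu_i,b_{i+1}\}.$$
For $i<k$, the function $u_i$ is $L^kA$-Lipschitz and satisfies $0\le u_i\le\min\{b_i,Q^iu\}$. The definition of $\nu$ then gives $\|u_i\|_2^2\le b_ikd$. By Lemma 5.1, $K\|u_i^\alpha\|_2\le b_{i+1}$.

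Now (5.1) gives $Qu_i\le b_{i+1}+\alpha\chi$, and hence $Qu_i\le u_{i+1}+\alpha\chi$. Iterating, we get
$$Q^ku\le b_k+\alpha\sum_{i<k}Q^i\chi .$$
Finally, $b_k=H^{1-2^{-k}}\le HN^{2^{-k}}\le2H$, because $2^k\ge J$. ∎

**Theorem 5.3.** Let $Q\in\mathcal L(L)$ satisfy $\nu(\chi)\le\xi$. Let $u:X\to[0,1]$ be $A$-Lipschitz, with $A\ge1$ and $\nu(u)\le\delta$. Then for all $t\ge k(J+1)$,
$$\sup_XQ^tu\le\Gamma\max\big\{\delta,(\delta A^n\xi^n)^{1/(n+1)}\big\},\qquad\Gamma:=48k^2K^2(36kL^{k+1})^n .$$

*Proof.* We first apply Lemma 5.2 to $\chi$ itself, with Lipschitz constant $L$, $d=\xi$ and $\alpha=1/(2k)$. The sequence $m_t=\sup Q^t\chi$ is nonincreasing, and $m_0\le1$. Put $G'=G(2kL)^n$. Applying $Q^t$ to the conclusion of the lemma gives
$$m_{t+k}\le G'\xi+m_t/2 .$$
Hence $m_{kJ}\le2G'\xi+1/N\le3G'\xi$.

Next apply Lemma 5.2 to $u$, and then apply $Q^{t-k}$. For every $0<\alpha\le A$,
$$\sup Q^tu\le3kG'\big[(A/\alpha)^n\delta+\alpha\xi\big].$$
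Choose $\alpha=A\min\{1,(\delta/(A\xi))^{1/(n+1)}\}$, and note that $\Gamma=6kG'$. ∎

Put $A=(L+1)\Lambda$ and
$$\mathcal E=2k(J+1)(k\delta A^n)^{1/(n+1)}+T\,\Gamma\max\big\{\delta,(\delta A^n\xi^n)^{1/(n+1)}\big\}.\tag{5.2}$$
Since $L^k\le LJ^{\log_2L}$, there is a constant $C=C(n,L,\Lambda,\kappa,\theta)$ such that
$$\mathcal E\le C(\log N)^C\big(N^{-1/(n+1)}+TN^{-1/a_n}\big).\tag{5.3}$$

> **Algorithm 1.** *Input:* $L,T,\rho,\beta,\mathcal B,\theta,\kappa,N$.
> 1. Collect the data of Section 4.
> 2. Run the collision test.
> 3. Search for a feasible point of the SCP with $\mathcal K+\mathcal E\le0$.
>
> *Output:* "safe" if steps 2 and 3 both succeed, and "inconclusive" otherwise.

**Theorem 5.4.** Algorithm 1 is sound for every choice of $\mathcal B,\theta,\kappa,N$. It certifies $P\in\mathcal L(L)$ if all $P(x)$ have densities of $L^2$ norm at most $\kappa$, and $P$ has a $\theta$-strict BC in $\mathcal B$ with $\gamma+cT+\mathcal E\le\rho\lambda$.

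*Proof.* Suppose that the event of Theorem 4.1(a) occurs and the output is "safe". Then $\lambda>0$ and $\nu(\chi)\le\xi$. Each $g_t$ is $A$-Lipschitz with values in $[0,1]$, and satisfies $\nu(g_t)\le\delta$ and $\int_Xg_t\le k\delta$.

In Lemma 3.2, bound the terms with $t<k(J+1)$ by the first inequality of Lemma 5.1, and the remaining terms by Theorem 5.3. This gives $\lambda R_T(Q)\le\gamma+cT+\mathcal E\le\rho\lambda$, which proves soundness. The second claim follows from Theorem 4.1(b). ∎

**Corollary 5.5.** Fix $n,L,\rho,\beta,\kappa$, a degree $d$, and numbers $\eta\in(0,\rho]$, $\lambda_0>0$. There is a sound verifier, with a convex SCP and budget $T^{a_n}(\log T)^{O(1)}$, that certifies every $P\in\mathcal L(L)$ with both of the following properties:

- its transition densities have $L^2$ norm at most $\kappa$;
- it has a BC made of polynomials of degree at most $d$, with $\lambda\ge\lambda_0$ and $\gamma+cT\le(\rho-\eta)\lambda$.

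*Proof.* Let $\mathcal B$ consist of the polynomials $X\to[0,1]$ of degree at most $2d$. This is a compact convex subset of a space of dimension $q=\binom{n+2d}n$. It is therefore uniformly Lipschitz, and a volume argument gives $\mathcal N\le(9N)^q$.

Apply Lemma 3.3 with $\theta=\eta/12$. Since $(1+\eta)(\rho-\eta)\le\rho-\eta^2$, it suffices to have $\mathcal E\le\eta^2\lambda_0$. By (5.3), this holds for some $N=T^{a_n}(\log T)^{O(1)}$. Conclude with (4.1). ∎

**Remark 5.6.** The noise need not act directly on all coordinates. Suppose that only the $d_0$-step laws have $L^2$-bounded densities, for a fixed $d_0$. Use $Q^{d_0}\in\mathcal L(L^{d_0})$ in $\nu$, in $\chi$, in the collision test and in Theorem 5.3, and multiply the first term of (5.2) by $d_0$. Since $\sup Q^tu$ is nonincreasing in $t$, the proof of Theorem 5.4 and the exponent are unchanged.

## 6. Optimality of the Number of Samples

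Fix $x^\dagger\in X_u$. For $q:X\to[0,1]$, let $Q^{[q]}$ be the kernel that jumps from $x$ to $x^\dagger$ with probability $q(x)$ and otherwise follows $Q$.

**Lemma 6.1.** If $Q\in\mathcal L(L')$ and $q$ is $\varepsilon$-Lipschitz, then $Q^{[q]}\in\mathcal L(L'+\varepsilon)$. The runs of an algorithm on $Q$ and on $Q^{[q]}$ can be coupled to differ with probability at most $\mathbb E\sum_iq(x_i)$, where $x_i$ are the queries in the run on $Q$.

*Proof.* The difference $Q^{[q]}h(x)-Q^{[q]}h(x')$ equals
$$(1-q(x))\big(Qh(x)-Qh(x')\big)+(q(x)-q(x'))\big(h(x^\dagger)-Qh(x')\big).$$
Since $X$ has diameter one, the first claim follows. For the second, give the same answers in both runs until the first jump. ∎

**Theorem 6.2.** Suppose that $X_{in}$ has an interior point and $L>L_0+1$. There is $C_1=C_1(n,D,L-L_0,\rho,X_{in})>0$ such that
$$S_T^*(P)\ge C_1T^{a_n}\qquad\text{for all }T\ge2\text{ and all }P\in\mathcal P(2,D,L_0).$$

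*Proof.* Let a sound verifier with budget $S$ certify $P$. Then $S\ge1$, since $\mathcal L(L)$ contains a kernel of risk one. We build a system that looks like $P$ but conserves a hidden quantity, and then make one value of that quantity dangerous. Put $\varepsilon=(L-L_0-1)/2$.

*Step 1: the conserved quantity.* Embed $X$ isometrically in the torus $\mathbb T=(\mathbb R/2\mathbb Z)^n$, with uniform probability measure $\mathsf m$, and extend $p(x,\cdot)$ by zero. For a large integer $M$, put $r=M^{-1/n}/4$. A ball of radius $4r$ then has measure $1/M$.

Draw centers $z_1,\dots,z_M\sim\mathsf m$ and uniform signs $\varsigma_1,\dots,\varsigma_M$, all independent. Let $I$ index the *isolated* centers, meaning those with no other center within distance $4r$. Given its position, a center is isolated with probability $\pi_0=(1-1/M)^{M-1}\ge1/e$.

The balls $\mathbb B(z_i,2r)$, $i\in I$, are disjoint. On such a ball, let $\sigma(x)$ be $\varsigma_i(x-z_i)$ with each coordinate clipped to absolute value at most $2r-\|x-z_i\|$. Put $\sigma=0$ elsewhere. The map $\sigma:\mathbb T\to[-r,r]^n$ is $1$-Lipschitz, since it is so on each ball and vanishes on their boundaries. Moreover,
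$$\sigma(z_i+\varsigma_iu)=u\qquad(i\in I,\ \|u\|\le r).\tag{6.1}$$
Let $Q_0(x)$ choose among the points $y_i=z_i+\varsigma_i\sigma(x)$, $i\in I$, with probabilities proportional to $p(x,y_i)$. By (6.1), $\sigma$ is constant along trajectories of $Q_0$.

*Step 2: regularity of $Q_0$.* Define
$$\omega=\max_\pm\ \sup_\varphi\Big|\frac{2^n}{\pi_0M}\sum_{i\in I,\ \varsigma_i=\pm1}\varphi(z_i)-\frac12\int_{\mathbb T}\varphi(y)\,dy\Big|,$$
where $\varphi$ ranges over the $1$-Lipschitz functions bounded by one. For fixed $\varphi$, the difference has mean zero. Resampling one center and its sign changes at most $2+2^{n+1}$ summands, because a ball of radius $4r$ contains at most $2^n$ isolated centers. The Efron–Stein inequality therefore bounds the variance by $O(1/M)$. The test functions form a compact class, so $\omega\to0$ in probability as $M\to\infty$.

Let $h$ be $1$-Lipschitz on $X$. After subtracting a constant, extend it to a $1$-Lipschitz function on $\mathbb T$ bounded by one. For $\|u\|,\|v\|\le r$, put
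$$\Phi_h(x,u,v)=\frac{2^n}{\pi_0M}\sum_{i\in I}h(z_i+\varsigma_iv)\,p(x,z_i+\varsigma_iu).$$
The difference $\Phi_h-Ph(x)$ and its first derivatives in $(x,u)$ are $O(\omega+r)$, with constants depending only on $n$ and $D$. To see this, differentiate, set $u=v=0$ at a cost $O(r)$, and use the definition of $\omega$. In the $u$-derivatives, the integrals for the two signs cancel.

The same estimate holds for the constant function $1$. Hence, for small $\omega+r$, it holds for $F-Ph$, where $F=\Phi_h/\Phi_1$. As a weighted average of translates of $h$, the function $F$ is also $1$-Lipschitz in $v$. Since $Q_0h(x)=F(x,\sigma(x),\sigma(x))$, we obtain
$$Q_0\in\mathcal L\big(L_0+1+O(\omega+r)\big).$$

Call the configuration *good* if $Q_0$ is well defined, belongs to $\mathcal L(L-\varepsilon)$, and $\mathbb B(z_i,r)\subseteq X_{in}$ for some $i\in I$. The last condition also holds for small $\omega+r$: take for $\varphi$ a bump supported in the interior of $X_{in}$. Thus the configuration is good with probability at least $19/20$ for all sufficiently large $M$.

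*Step 3: $Q_0$ looks like $P$.* Answer a query $x$ as follows. First reveal all centers in $\mathbb B(x,6r)$ with their signs; this determines $\sigma(x)$. Then repeat the following *trial* until one is accepted:

- Choose $i$ uniformly from $\{1,\dots,M\}$.
- Reveal $z_i$ and all centers in $\mathbb B(z_i,4r)$, with their signs.
- Record the outcome $(y,\iota)=(z_i+\varsigma_i\sigma(x),\mathbf 1\{i\in I\})$, and accept $y$ with probability $\iota\,p(x,y)/D$.

For a good configuration, this is rejection sampling from $Q_0(x)$.

Compare it with an ideal experiment in which the outcomes are i.i.d. with law $\mathsf m\otimes\mathrm{Bernoulli}(\pi_0)$. There the answers have law exactly $P(x)$, and a query takes at most $e2^nD$ trials on average. So the ideal run ends within $U=\lceil20e2^nDS\rceil$ trials with probability at least $19/20$.

Before a real trial, let $R$ be the union of the balls revealed so far, $R^+$ its $4r$-neighborhood, and $Z$ the number of centers in $R$. Given the past, the other centers are independent and uniform on $\mathbb T\setminus R$, with fresh signs. The first $U$ trials involve at most $2U$ balls, of radius at most $6r$. If $M$ is a sufficiently large multiple of $U$, then throughout these trials
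$$\mathsf m(R^+)\le\frac{2U(5/2)^n}M\le\frac12,\qquad \mathbb EZ\le2U\big(1+2(3/2)^n\big).$$
The trial picks an unrevealed center with probability $1-Z/M$. If that center lies outside $R^+$, it is isolated with probability
$$\pi=\Big(1-\frac1{M(1-\mathsf m(R))}\Big)^{M-Z-1},\qquad\text{where }|\pi-\pi_0|\le2\mathsf m(R)+\frac ZM .$$
The conditional law of the outcome is therefore within total variation distance $2Z/M+3\mathsf m(R^+)$ of the ideal law. Summing over trials, the two experiments, stopped after $U$ trials, are within total variation distance $C_nU^2/M$.

Choose $M$ as a sufficiently large constant multiple of $U^2$, so that this distance is at most $1/20$ and Step 2 applies. Then $M=O(S^2)$. With probability at least $2/3-3/20>1/2$, the configuration is good and the verifier outputs "safe". We fix a good configuration on which it outputs "safe" with probability at least $1/2$.

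*Step 4: a dangerous value.* Choose $b$ with $1-e^{-b}>\rho$. By decreasing $C_1$, we may assume $T\ge b$. For $u\in[-r,r]^n$, put
$$q_u(x)=\big(b/T-\varepsilon\|\sigma(x)-u\|\big)_+ .$$
By Lemma 6.1, $Q_0^{[q_u]}\in\mathcal L(L)$. By (6.1), some initial state has $\sigma=u$. From that state the system keeps $\sigma=u$ until it jumps, and it jumps with probability $b/T$ at each step. Its risk therefore exceeds $\rho$.

Now draw $u$ uniformly. For every $x$,
$$\mathbb E\,q_u(x)\le\frac bT\min\Big\{1,\Big(\frac b{\varepsilon Tr}\Big)^n\Big\}.$$
The run on $Q_0$ is independent of $u$. Since $r^{-n}=4^nM$, soundness and Lemma 6.1 give
$$\frac12\le\frac13+\frac{Sb}T\min\Big\{1,\ M\Big(\frac{4b}{\varepsilon T}\Big)^n\Big\}.$$
The first entry of the minimum gives $S=\Omega(T)$. The second, with $M=O(S^2)$, gives $S^3=\Omega(T^{n+1})$. ∎

We can now answer Problem 2.4 for smooth systems. The existence of a barrier certificate is not a hypothesis.

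**Theorem 6.3 (cube-root law).** Suppose that $X_{in}$ has an interior point and $L>L_0+1$. Fix $\ell\ge2$, $D$, $\zeta>0$ and $\eta\in(0,\rho]$. There are constants $C_1,C_2>0$, independent of $T$ and $P$, such that every $P\in\mathcal P(\ell,D,L_0)$ with $R_T^\zeta(P)\le\rho-\eta$ satisfies
$$C_1T^{a_n}\le S_T^*(P)\le C_2T^{a_n}(\log_2T)^{C_2}.$$
Moreover, a single sound verifier with budget $C_2T^{a_n(1+n/\ell)}(\log_2T)^{C_2}$ certifies all these systems.

*Proof.* The lower bound is Theorem 6.2. For the upper bounds, use Algorithm 1 with $\kappa=\sqrt D$, $\theta=\eta/12$ and $\Lambda=2(1/\zeta+nD)$. By Lemmas 3.3 and 3.4, the functions $\psi\circ V_t$ form a $\theta$-strict BC with $\lambda=1$, $c=0$ and $\gamma\le\rho-\eta^2$. By (5.3), some $N=T^{a_n}(\log T)^{O(1)}$ gives $\mathcal E\le\eta^2$. Theorem 5.4 then applies to any $\Lambda$-Lipschitz template containing these functions.

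For the bound on $S_T^*(P)$, take the template $\{\psi\circ V_t:t\le T\}$, for which $\mathcal N\le T+1$. For the single verifier, take $\psi\circ\mathcal V$. A bounded subset of $C^\ell([0,1]^n)$ has $\epsilon$-nets of size $\exp(O(\epsilon^{-n/\ell}))$ (Kolmogorov and Tikhomirov, 1959), so $\ln\mathcal N=O(N^{n/\ell})$. In both cases, (4.1) gives the stated budget. ∎

The functions found by Algorithm 1 need not satisfy (3.2) everywhere. The next theorem shows that giving up this requirement is essential.

**Theorem 6.4.** Let $\rho\le1/4$, $\beta\le1/10$ and $L>L_0$. Let $P\in\mathcal L(L_0)$ have a density bounded by $D$. Consider an algorithm with budget $S$ that returns either nothing or a tuple $(B_t;\gamma,\lambda,c)$ with $\gamma+cT\le\rho\lambda$. Suppose that:

- on each $Q\in\mathcal L(L)$, it returns a tuple that is not a BC for $Q$ with probability at most $\beta$;
- on $P$, it returns a tuple with probability at least $1-\beta$.

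Then $S\ge C_3T^{n+1}$, where $C_3=C_3(n,D,L-L_0)>0$.

*Proof.* As before $S\ge1$, so we may assume $T\ge10$. Independently of the algorithm, run $P$ from a point of $X_{in}$, choose $t$ uniformly in $\{1,\dots,T-1\}$, and put $z=x(t)$. The density of $z$ is at most $D$. Put $\varepsilon=L-L_0$ and $q_z(x)=(10/T-\varepsilon\|x-z\|)_+$.

Fix a BC for $P$ with $\gamma+cT\le\rho\lambda$, and put $\bar B_i=\min\{B_i/\lambda,1\}$. Every kernel $Q$ for which the tuple is a BC satisfies $Q\bar B_{i+1}\le\bar B_i+c/\lambda$. In particular, the slack $d_i=\bar B_i+c/\lambda-P\bar B_{i+1}$ is nonnegative. Telescoping along the trajectory gives
$$\mathbb E\,d_t(z)\le\frac\rho{T-1}\le\frac1{2T},\qquad \mathbb E\,P\bar B_{t+1}(z)\le\rho\le\frac14 .$$
By Markov's inequality, with probability at least $0.4$ we have both $d_t(z)<5/T$ and $P\bar B_{t+1}(z)\le1/2$. Passing from $P$ to $P^{[q_z]}$ then raises the expectation of $\bar B_{t+1}$ at $z$ by at least $5/T$. So the tuple is not a BC for $P^{[q_z]}$.

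The run on $P$ returns a BC for $P$ with probability at least $0.8$. Averaging Lemma 6.1 over $z$ therefore gives
$$0.32\le\beta+S\cdot\frac{10}T\cdot D\Big(\frac{20}{\varepsilon T}\Big)^n.\qquad∎$$

**Remark 6.5.** The hypotheses play the following roles.

- *Noise.* For $f(x,w)=x$ and $L>1$, applying Lemma 6.1 to a bump of height $b/T$ at a random point of a ball in $X_{in}$ gives $S_T^*=\Omega(T^{n+1})$. So the saving does not extend to all systems.
- *Lipschitz bound.* If a bound $L<1$ were known, the function $V_0$ constructed in Lemma 3.4 would be $1/(\zeta(1-L))$-Lipschitz for every admissible system. Simulating trajectories from a finite net of $X_{in}$ would then suffice, with $O(T)$ samples. We do not determine the exponent for $1\le L\le L_0+1$.
- *Prior knowledge.* The lower bounds concern soundness on all of $\mathcal L(L)$. They do not apply to a verifier that may assume more, such as smoothness of the density or a Lipschitz bound for every noise realization.

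## 7. Case Study

We illustrate the rates analytically. Consider a ring of $n$ rooms whose normalized temperatures follow
$$x_i(t+1)=\tfrac12+\tfrac14\big(x_i(t)-\tfrac12\big)+\tfrac18\big(x_{i-1}(t)+x_{i+1}(t)-1\big)+w_i(t).$$
The noise has a $C^\infty$ density supported in $[-1/16,1/16]^n$. At each step, with probability $\rho/(2T)$, a fault replaces the next state by a sample from a fixed $C^\infty$ density supported in the interior of $X$.

Let $x_c$ be the center of $X$, and take $X_{in}=\mathbb B(x_c,1/8)$ and $X_u=\{x\in X:\|x-x_c\|\ge3/8\}$. Let $\rho=0.1$ and $\beta=0.01$. The verifier is told only that $L=2$.

For every $\ell$, the system belongs to $\mathcal P(\ell,D_\ell,1/2)$ with $D_\ell$ independent of $T$. Without a fault, $X_{in}$ is invariant, so $R_T^{1/8}\le\rho/2$. Theorems 6.3 and 6.4 give the following orders.

| Number of rooms | Samples to certify safety, up to logarithms | Samples to return a valid BC, at least |
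|---|---|---|
| 2 | $T$ | $T^3$ |
| 5 | $T^2$ | $T^6$ |
| 8 | $T^3$ | $T^9$ |

These are asymptotic statements. The constants in (5.2) are large and grow at least exponentially with $n$, and we claim no numerical advantage at short horizons.

## 8. Conclusion

Under the hypotheses of Theorem 6.3, certifying the safety of a smooth noisy system from a Lipschitz bound alone takes $T^{\max\{1,(n+1)/3\}}$ samples, up to logarithmic factors. For $n\ge2$, this is the cube root of the lower bound for returning a valid barrier certificate. The saving comes from using repeated successors for two purposes: to estimate the barrier inequality, and to test how the system spreads its states. Practical constants, noise that never produces a density, and controller synthesis remain open.
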